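# Preference-centric Bandits: A Short Regret Analysis of Param-UCB-M

Claude

*Autonomous unpublished manuscript*

## Abstract

Tatlı and Tajer introduced the Param-UCB-M algorithm for bandit problems, such as outage-aware rate selection, whose optimal policy mixes several arms. This paper proves their regret theorem in three short steps: a maximal inequality, a comparison of indices, and a one-sided bound on the arm counts. The argument needs no boundedness assumption and no separate tracking lemma. It also gives the stronger bound $\mathcal O(\varepsilon^q)$, where $\varepsilon$ is the discretization level and $q$ is the Hölder exponent of the metric. The horizon threshold is the original one, with a constant factor restored that was lost in its derivation. A counterexample shows that the statement is false if this factor is omitted.

## 1 Introduction

Wireless performance measures such as outage depend on the tail of a distribution. When a transmitter learns to optimize such a measure, its best strategy may be to share time among several actions. The preference metric (PM) framework of [6, 7] models this as a multi-armed bandit in which the learner must find and track a mixture of arms. Related mixture objectives have been treated, with other algorithms, by forced exploration and tracking [3] and by mirror ascent [1].

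Tatlı and Tajer [8] adapted the framework to parametric arms. Their main guarantee [8, Theorem 2] states that, once the horizon $T$ exceeds a gap-dependent threshold, the regret of Param-UCB-M satisfies

$$\mathfrak R(T)=\mathcal O\left(\max\left\{\varepsilon^q,\ \Big(\frac{\log T}{\varepsilon T}\Big)^{pq/2}\right\}\right),\tag{1}$$

where $p$ and $q$ are Hölder exponents. The only proof we know is theirs [8, displays (68)–(157)]. It splits the regret into four terms, bounds one of them by optimism, and controls several families of error events round by round. It then imports a two-sided tracking lemma from [7]. In the companion analysis [6], tracking is established by following the set of over-sampled arms until it becomes empty.

We keep one idea from these proofs: after forced exploration, the algorithm targets the best grid mixture with high probability. Two observations make the remaining machinery unnecessary. First, the confidence sets need only be *near* the true means, and need not contain them. A single event ensures this for all rounds. Second, it is enough to bound the final arm counts *from above*, with a slack equal to the forced exploration. This bound holds from the start and every pull preserves it, so there is no transient phase to analyze.

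Both tools are classical. The maximal inequality is Ville's [9], and its use for time-uniform Chernoff bounds is surveyed in [5]. Bounding each arm's excess and then using the fixed total is the device of Garivier and Kaufmann [4, Lemma 15]. Our contribution is to show that these tools alone give the theorem, with a better bound and fewer assumptions.

Section 2 fixes the model. Section 3 describes the algorithm and states the results, including the necessary correction to the threshold. Section 4 concludes, and the appendices contain the proofs.

## 2 PM-centric Bandit Framework

**Bandit model.** Let $\{\mathbb F(\cdot;\eta):\eta\in\Theta\}$ be a family of cumulative distribution functions (CDFs) indexed by their means. There are $K\ge2$ arms, and arm $i\in[K]$ returns independent samples from $\mathbb F_i\triangleq\mathbb F(\cdot;\theta_i)$. The arms are 1-sub-Gaussian: a sample $X$ of arm $i$ satisfies $\mathbb E\,e^{\lambda(X-\theta_i)}\le e^{\lambda^2/2}$ for all real $\lambda$. After $t$ rounds, arm $i$ has been pulled $\tau_t(i)$ times and has sample mean $\hat\theta_t(i)$.

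**Preference metric.** A distortion function $h:[0,1]\to[0,1]$ defines the PM

$$U_h(\mathbb Q)\triangleq\int_{-\infty}^0\big(h(1-\mathbb Q(x))-h(1)\big)\,dx+\int_0^\infty h(1-\mathbb Q(x))\,dx .$$

For $\boldsymbol\alpha$ in the probability simplex $\Delta^{K-1}$ and $\boldsymbol\kappa\in\Theta^K$, write

$$V(\boldsymbol\alpha,\boldsymbol\kappa)\triangleq U_h\Big(\sum_i\alpha(i)\,\mathbb F(\cdot;\kappa_i)\Big),\qquad V(\boldsymbol\alpha)\triangleq V(\boldsymbol\alpha,\boldsymbol\theta).$$

**Regret.** With $\boldsymbol\alpha^\star$ a maximizer of $V$ over the simplex, the regret is

$$\mathfrak R(T)\triangleq V(\boldsymbol\alpha^\star)-\mathbb E\,V(\boldsymbol\tau_T/T).$$

## 3 Param-UCB-M Algorithm

### 3.1 Algorithm Details

The algorithm of [8] takes a horizon $T$, an exploration rate $\rho\in(0,1)$, and a discretization level $\varepsilon$.

**Discretization.** The grid $\Delta_\varepsilon^{K-1}$ consists of the points of the simplex whose first $K-1$ coordinates are multiples of $\varepsilon$. As in [7], the last coordinate absorbs the remainder when $1/\varepsilon$ is not an integer.

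**Forced exploration.** The first $N\triangleq Km$ rounds pull each arm $m\triangleq\lceil\rho\varepsilon T/4\rceil$ times.

**Parameter estimation.** For $t\ge N$, the confidence sets are

$$\mathcal C_t(i)\triangleq\Big\{\eta\in\Theta:\ |\eta-\hat\theta_t(i)|\le\sqrt{2\log T/\tau_t(i)}\Big\}.$$

In round $t>N$, the target $\mathbf a_t$ is a grid point maximizing

$$\mathrm{UCB}_t(\mathbf a)\triangleq\sup\big\{V(\mathbf a,\boldsymbol\kappa):\ \kappa_i\in\mathcal C_{t-1}(i)\text{ for all }i\big\}.$$

Empty confidence sets are not discussed in [8]. We keep the previous set whenever an update would give an empty one, starting from $\Theta$. Remark 1 shows that (1) holds under any other convention too.

**Undersampling.** The algorithm pulls an arm $A_t$ with the largest *deficit* $t\,a_t(i)-\tau_{t-1}(i)$. All ties are broken arbitrarily.

### 3.2 Performance Guarantees

Let $\|\mathbb F-\mathbb G\|_{\rm W}\triangleq\int|\mathbb F-\mathbb G|\,dx$ be the 1-Wasserstein distance. We use the first two assumptions of [8]. The third, that $|U_h|\le B_h$, is not needed.

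**Assumption 1 (Hölder metric).** *For some $q\in(0,1]$ and $\mathcal L_h>0$, all mixtures $\mathbb F,\mathbb G$ of members of the family satisfy $|U_h(\mathbb F)-U_h(\mathbb G)|\le\mathcal L_h\|\mathbb F-\mathbb G\|_{\rm W}^q$.*

**Assumption 2 (Hölder family).** *For some $p\in(0,1]$ and $\mathcal L_\theta>0$, all $\eta,\eta'\in\Theta$ satisfy $\|\mathbb F(\cdot;\eta)-\mathbb F(\cdot;\eta')\|_{\rm W}\le\mathcal L_\theta|\eta-\eta'|^p$.*

Set $W\triangleq\frac12\max_{i,j}\|\mathbb F_i-\mathbb F_j\|_{\rm W}$, which equals the constant $W$ of [8]. Let $\mathbf a^{(1)}$ maximize $V$ over the grid, and define the gap and the threshold

$$\delta_{12}(\varepsilon)\triangleq\min_{\mathbf a\in\Delta_\varepsilon^{K-1}\setminus\{\mathbf a^{(1)}\}}\big\{V(\mathbf a^{(1)})-V(\mathbf a)\big\},$$

$$T_\rho(\varepsilon)\triangleq\inf\left\{t\in\mathbb N:\ \sqrt{\frac{8\log s}{\rho\varepsilon s}}\le\Big(\frac{\delta_{12}(\varepsilon)}{2K\mathcal L_h\mathcal L_\theta^q}\Big)^{1/(pq)}\ \text{ for all }s\ge t\right\}.\tag{2}$$

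**Theorem 1 (Regret of Param-UCB-M).** *Let Assumptions 1 and 2 hold, let $\frac4{\rho T}\le\varepsilon\le\frac1K$, and let $T>T_\rho(\varepsilon)$. Then*

$$\mathfrak R(T)\le3\,\mathcal L_h\,(KW\varepsilon)^q.\tag{3}$$

The bound (3) implies (1), as well as its explicit form [8, (156)]. In particular, the second term in (1) can be dropped.

The threshold $T_0(\varepsilon)$ printed in [8, (22)], read with the running variable $s$, differs from (2) in two places:

- It omits $\rho$, which is present in display (124) of [8] and is lost in (125).
- It has $\mathcal L_\theta$ where composing the two assumptions gives $\mathcal L_\theta^q$. This is harmless when $q=1$ or $\mathcal L_\theta\ge1$.

Assumption 2 remains true when its constant is enlarged. Hence Theorem 1 gives [8, Theorem 2] word for word, including the printed threshold, once that constant is taken to be at least $\max\{\mathcal L_\theta,\rho^{-pq/2}\mathcal L_\theta^q\}$. With an arbitrary admissible constant, the printed statement is false.

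**Proposition 1 (The threshold must account for $\rho$).** *There are a fixed three-armed instance satisfying all three assumptions of [8] with $p=q=1$, a fixed $\rho\in(0,1)$, and a sequence of pairs $(\varepsilon,T)$ with $\frac4{\rho T}\le\varepsilon\le\frac13$ and $T>T_0(\varepsilon)$, along which the maximum in (1) tends to zero but $\mathfrak R(T)\to\frac1{20}$. This holds for every tie-breaking rule.*

## 4 Conclusion

Beyond the threshold (2), Param-UCB-M has a single target with high probability, and no arm exceeds its share by more than its forced samples. The regret is therefore of the order of the discretization error bound. The proof uses only that the indices are uniformly accurate, so it applies to any index with the same accuracy, whether optimistic or not.

## References

[1] Matías Carrasco and Alejandro Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. *arXiv:2604.22140*, 2026.

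[2] Rémy Degenne and Wouter M. Koolen. Pure exploration with multiple correct answers. In *Proc. Advances in Neural Information Processing Systems*, 2019. arXiv:1902.03475.

[3] Akram Erraqabi, Alessandro Lazaric, Michal Valko, Emma Brunskill, and Yun-En Liu. Trading off rewards and errors in multi-armed bandits. In *Proc. International Conference on Artificial Intelligence and Statistics*, 2017.

[4] Aurélien Garivier and Emilie Kaufmann. Optimal best arm identification with fixed confidence. In *Proc. Conference on Learning Theory*, 2016. arXiv:1602.04589.

[5] Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

[6] Meltem Tatlı, Arpan Mukherjee, Prashanth L.A., Karthikeyan Shanmugam, and Ali Tajer. Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms. In *Proc. International Conference on Artificial Intelligence and Statistics*, 2025. arXiv:2503.08896.

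[7] Meltem Tatlı, Arpan Mukherjee, Prashanth L.A., Karthikeyan Shanmugam, and Ali Tajer. Preference-centric bandits: Optimality of mixtures and regret-efficient algorithms. *arXiv:2504.20877*, 2025.

[8] Meltem Tatlı and Ali Tajer. Preference-centric bandits in wireless communications: Theory and applications. In *NeurIPS Workshop on AI and ML for Next-Generation Wireless Communications and Networking*, 2025.

[9] Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, Paris, 1939.

## Appendix

Appendix A contains the whole proof of Theorem 1. Its only cited result is Ville's inequality [9]: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists n:M_n\ge c)\le1/c$ for every $c>0$. Appendix B gives the counterexample and is not used in that proof.

## A Proof of Theorem 1

Put $r\triangleq\sqrt{2\log T/m}$ and $w\triangleq\mathcal L_h\mathcal L_\theta^q(2r)^{pq}$. The hypotheses give

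$$m\le\varepsilon T/2,\qquad 4/T\le\varepsilon,\qquad 2w<\delta_{12}(\varepsilon).\tag{4}$$

The first two follow from $\rho\varepsilon T\ge4$. For the third, use $2^{pq}\le K$, $r^2\le8\log T/(\rho\varepsilon T)$, and the inequality in (2). That inequality is strict at $s=T$ because it holds at $s=T-1\ge3$.

**Step 1: the sample means stay accurate.** Draw each arm's sequence of samples in advance. Let $\mathcal E$ be the event that, for every arm $i$ and every $n\ge m$, the mean of its first $n$ samples is within $r$ of $\theta_i$.

If $S_n$ is the centered sum of an arm's first $n$ samples, then $\exp(\pm rS_n-nr^2/2)$ are nonnegative supermartingales starting at 1. If $|S_n|>nr$ for some $n\ge m$, one of them exceeds $e^{mr^2/2}=T$. Ville's inequality therefore gives $\mathbb P(\mathcal E^c)\le2K/T$.

**Step 2: on $\mathcal E$, the target is always $\mathbf a^{(1)}$.** Since $\theta_i\in\mathcal C_N(i)$, every confidence set used for arm $i$ is nonempty, has radius at most $r$, and is centered within $r$ of $\theta_i$. Thus every $\boldsymbol\kappa$ in the definition of $\mathrm{UCB}_t$ satisfies $|\kappa_i-\theta_i|\le2r$. By Assumption 2,

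$$\Big\|\sum_ia(i)\,\mathbb F(\cdot;\kappa_i)-\sum_ia(i)\,\mathbb F_i\Big\|_{\rm W}\le\sum_ia(i)\,\mathcal L_\theta(2r)^p=\mathcal L_\theta(2r)^p .$$

Assumption 1 now gives $|\mathrm{UCB}_t(\mathbf a)-V(\mathbf a)|\le w$ for every $\mathbf a$. As $2w<\delta_{12}(\varepsilon)$, we have $\mathbf a_t=\mathbf a^{(1)}$ for all $t>N$.

**Step 3: on $\mathcal E$, no arm overshoots.** For all $i$ and all $t\le T$,

$$\tau_t(i)\le T\,a^{(1)}(i)+m.\tag{5}$$

This is clear for $t\le N$. In a later round the deficits sum to 1, so the largest is nonnegative. The selected arm $i$ thus has at most $t\,a^{(1)}(i)$ samples, and one more pull preserves (5).

The coordinates of $\boldsymbol\tau_T/T-\mathbf a^{(1)}$ sum to zero, so its $\ell_1$ norm is twice the sum of its positive coordinates. By (5), this norm is at most $2Km/T$ on $\mathcal E$. It is always at most 2. Hence, by (4),

$$\mathbb E\big\|\boldsymbol\tau_T/T-\mathbf a^{(1)}\big\|_1\le\frac{2Km}T+\frac{4K}T\le2K\varepsilon.\tag{6}$$

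**Conclusion.** Changing the weights from $\boldsymbol\alpha$ to $\boldsymbol\beta$ moves mass $\frac12\|\boldsymbol\alpha-\boldsymbol\beta\|_1$ between arms that are at most $2W$ apart. By Assumption 1,

$$|V(\boldsymbol\alpha)-V(\boldsymbol\beta)|\le\mathcal L_h\big(W\|\boldsymbol\alpha-\boldsymbol\beta\|_1\big)^q.\tag{7}$$

Round the first $K-1$ partial sums of $\boldsymbol\alpha^\star$ down to multiples of $\varepsilon$. This moves each coordinate by less than $\varepsilon$ and produces a grid point $\bar{\mathbf a}$, for which $V(\bar{\mathbf a})\le V(\mathbf a^{(1)})$. By (6), (7), and Jensen's inequality,

$$\begin{aligned}\mathfrak R(T)&\le\big[V(\boldsymbol\alpha^\star)-V(\bar{\mathbf a})\big]+\mathbb E\big[V(\mathbf a^{(1)})-V(\boldsymbol\tau_T/T)\big]\\&\le\mathcal L_h(KW\varepsilon)^q+\mathcal L_h(2KW\varepsilon)^q\le3\,\mathcal L_h(KW\varepsilon)^q.\qquad\blacksquare\end{aligned}$$

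**Remark 1 (Other conventions).** If the deficit is defined with $t-1$ in place of $t$, as in [6], the deficits sum to zero and Step 3 still applies.

For empty confidence sets, repeat Step 1 with $(m,r)$ replaced by $(\ell,\sqrt{\log T/\ell})$, for each power of two $\ell\le T$. This deviation is within the confidence radius for all sample sizes in $[\ell,2\ell)$. So no set is ever empty, except with probability at most $2K(1+\log_2T)/\sqrt T$. By (7), changing the convention changes the regret by $\mathcal O(\log T/\sqrt T)$. This is absorbed in (1), where the maximum is at least $T^{-1/3}$.

## B Proof of Proposition 1

Degenne and Koolen [2, Appendix C] observed that undersampling can leave the convex hull of its targets. We construct an instance in which a late change of target has this effect.

**Instance.** All laws are supported on $\{0,\frac12,1,\frac32\}$, so they are 1-sub-Gaussian by Hoeffding's lemma. Represent a law by its probabilities $(x,y,z)$ of exceeding $0$, $\frac12$, and $1$. Its mean is $\frac12(x+y+z)$, and the Wasserstein distance is half the $\ell_1$ distance. Let

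$$P\triangleq\{\tfrac15,\tfrac45,1\},\qquad h(u)\triangleq\max\{0,\tfrac15-\operatorname{dist}(u,P)\}.$$

Then $U_h=\frac12(h(x)+h(y)+h(z))$ is bounded, and Assumption 1 holds with $q=\mathcal L_h=1$.

Fix $\rho=10^{-6}$, and let $n=5k+1$ run over all sufficiently large powers of 6. Set

$$\varepsilon=\frac1n,\qquad T=\lceil6\cdot10^5\,n^3\log n\rceil,\qquad g_n=\frac1{n+4},\qquad\sigma_n=4\sqrt{\frac{8\log T}{0.9\,T}} .$$

Then $T/\log T\sim2\cdot10^5n^3$, and $\sigma_n$ is asymptotic to a constant times $n^{-3/2}$.

The arms are the point masses at $0$, $\frac12$, and $1$, represented by $(0,0,0)$, $(1,0,0)$, and $(1,1,0)$. The family consists of these, the laws $(1,1,s)$ for $s\in[0,1]$, and all the laws $\mathbb G_n\triangleq(4g_n,g_n,\sigma_n)$.

For two coordinatewise comparable laws, the Wasserstein distance equals the difference of the means. The only incomparable pairs are $(1,0,0)$ and $\mathbb G_n$, for which the ratio of these two quantities tends to 1. Thus Assumption 2 holds with $p=1$ and $\mathcal L_\theta=2$.

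**Threshold.** Write $a_i=a(i)$. We have $V(\mathbf a)=\frac12(h(a_2+a_3)+h(a_3))$, which attains its maximum $\frac15$ at $\mathbf e_3=(0,0,1)$. The least distance from $P$ of a multiple of $1/n$ other than 1 is $1/(5n)$. Hence $\delta_{12}(\varepsilon)=1/(10n)$.

The condition defining $T_0(\varepsilon)$ reads $\sqrt{8n\log s/s}\le1/(120n)$, that is, $s/\log s\ge115200\,n^3$. For large $n$ we therefore have $T>T_0(\varepsilon)$, and also $\frac4{\rho T}\le\varepsilon\le\frac13$.

**Targets.** Consider a round $t>N$ at which arm 1 still has only $m$ samples. All sample means are exact. The radius after $m$ samples is $r\sim\sqrt{40}/n$, while $\mathbb G_n$ and $\mathbb G_{n/6}$ have means asymptotic to $2.5/n$ and $15/n$. The confidence sets thus contain exactly the following laws:

- For arm 1, its true law and the laws $\mathbb G_{n'}$ with $n'\ge n$. Each has the form $(4g,g,\sigma)$ with $g\le g_n$ and $\sigma\le\sigma_n$.
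- For arm 2, only its true law.
- For arm 3, the laws $(1,1,s)$ with $0\le s\le s_t\triangleq\sqrt{8\log T/\tau_{t-1}(3)}$.

These sets are compact, so the suprema in the indices are attained. Mixing such laws with grid weights $\mathbf a$ gives

$$x=a_2+a_3+4ga_1,\qquad y=a_3+ga_1,\qquad z=\sigma a_1+sa_3<\tfrac15 .$$

Since $h(z)=z$, the choice $s=s_t$ is optimal. The PM of the mixture is then $\mathrm{UCB}_t(\mathbf e_3)+\Gamma/2$, where

$$\Gamma\triangleq\sigma a_1-s_t(1-a_3)-D,\qquad D\triangleq\tfrac25-h(x)-h(y)\ge0 .$$

Suppose that $\mathbf a\ne\mathbf e_3$ and $\Gamma\ge0$. Then $D\le\sigma_n=o(1/n)$, so $(x,y)$ is within $o(1/n)$ of some $(u,v)\in P^2$ with $u\ge v$. The number $n(x-4y)=n(a_2-3a_3)$ is an integer and $n\equiv1\pmod5$, so $u-4v$ must be an integer. This leaves only $(u,v)=(1,1)$ and $(\frac45,\frac15)$. The first is impossible, because $1-y\ge(1-g)/n$.

Hence $\mathbf a=(\frac15,\frac35,\frac15)+o(1)$, and $\Gamma\ge0$ forces $s_t\le(\frac14+o(1))\sigma_n$. By the choice of $\sigma_n$, uniformly in $t$,

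$$\mathbf a_t\ne\mathbf e_3\quad\Longrightarrow\quad\mathbf a_t=(\tfrac15,\tfrac35,\tfrac15)+o(1)\ \text{ and }\ \tau_{t-1}(3)\ge(0.9-o(1))T.\tag{8}$$

Conversely, the weights $(k+1,3k,k)/n$ and the law $\mathbb G_n$ give $(x,y)=(\frac45,\frac15)$ exactly, so $D=0$. Once $\tau_{t-1}(3)$ exceeds a level of the form $(0.9+o(1))T$, they give $\Gamma>0$, and so $\mathbf a_t\ne\mathbf e_3$.

**Arm counts.** If $\mathbf a_t=\mathbf e_3$, arm 3 is pulled. Otherwise (8) gives $t\ge(0.9-o(1))T$ and $\tau_{t-1}(2)\le(0.1+o(1))T$. Arm 2 then has deficit at least $(0.44-o(1))T$, and the other deficits are at most $(0.2+o(1))T$, so arm 2 is pulled.

By induction, arm 1 is never pulled after round $N$, and the description above applies in every later round. Arm 3 is therefore pulled $(0.9+o(1))T$ times, and $\boldsymbol\tau_T/T\to(0,0.1,0.9)$. Consequently,

$$\mathfrak R(T)\to\tfrac15-\tfrac12\big(h(1)+h(0.9)\big)=\tfrac1{20},$$

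whereas the maximum in (1) is $\mathcal O(1/n)$. $\blacksquare$
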